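# Pointwise gradient error estimates for a finite element approximation to a state constrained elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear-quadratic control problem for a Neumann equation with a pointwise upper bound on the state, posed on a smooth convex domain of dimension $d=2$ or $3$. It is discretized by linear finite elements on quasi-uniform meshes, with the constraint imposed at the nodes. If the bound lies in $W^{2,\infty}$ and the reference control in $W^{1,q}$ for some $q>d$, we prove that the states converge in $W^{1,\infty}$ with order $h|\log h|^{1/2}$, and that the $L^2$ error of the control on every ball of radius $r\ge h$ is $O(r^{d/2-1}h|\log h|^{1/2})$. More generally, the $W^{1,\infty}$ error is $O(h^\beta|\log h|^{1/2})$ if the bound and the state of the reference control lie in $C^{1,\beta}$, $0<\beta\le1$, and this power of $h$ is optimal. Nothing is assumed about the active set, which may meet the boundary.

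**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30, 35J86

**Keywords:** Elliptic optimal control, state constraints, maximum norm estimates

## 1 Introduction

This paper gives pointwise error bounds for the finite element method that Deckelnick and Hinze [8] proposed for a state constrained control problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and convex, with smooth boundary and outer normal $\nu$. Put $A=-\Delta+1$ and $H^2_N=\{v\in H^2(\Omega):\partial_\nu v=0\}$. For a measure $\sigma\in\mathcal M(\bar\Omega)$ define $\mathcal G\sigma\in L^2(\Omega)$ by
$$\int_\Omega \mathcal G\sigma\,Av=\int_{\bar\Omega}v\,d\sigma\qquad\forall v\in H^2_N .$$
On $L^2(\Omega)$ this is the solution operator of the Neumann problem for $A$. The control problem reads
$$\min_{u\in L^2(\Omega)}\ \frac12\int_\Omega|y-y_0|^2+\frac\alpha2\int_\Omega|u-u_0|^2\quad\text{subject to } y=\mathcal Gu,\ \ y\le b\text{ in }\bar\Omega. \tag{1.1}$$
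We assume throughout that $\alpha>0$, $y_0,u_0\in L^2(\Omega)$ and
$$b,\ \mathcal Gu_0\in C^{1,\beta}(\bar\Omega)\qquad\text{for some }0<\beta\le1. \tag{1.2}$$
If $b\in W^{2,\infty}(\Omega)$ and $u_0$ is Hölder continuous, we may take $\beta=1$. The data of [8], namely $b\in W^{2,\infty}(\Omega)$ and $y_0,u_0\in H^1(\Omega)$, satisfy (1.2) with any $\beta<1$ if $d=2$ and with $\beta=\frac12$ if $d=3$.

Constant controls provide a Slater point, so the usual optimality conditions hold; see [6] and [8, Theorem 1.1].

**Theorem 1.1.** *Problem (1.1) has a unique solution $u$. With $y=\mathcal Gu$, it is characterized by the existence of $\mu\in\mathcal M(\bar\Omega)$ and $p\in L^2(\Omega)$ such that*
$$p=\mathcal G(y-y_0+\mu),\quad u=u_0-\tfrac1\alpha p,\quad \mu\ge0,\quad y\le b,\quad y=b\text{ on }\operatorname{supp}\mu. \tag{1.3}$$

The main result of [8], Theorem 3.6, bounds $\|u-u_h\|_{L^2}+\|y-y_h\|_{H^1}$ by $C_\epsilon h^{2-d/2-\epsilon}$. Meyer [14] treated additional control constraints. For the Dirichlet problem, Casas, Mateos and Vexler [7] proved extra regularity of the multiplier and obtained the order $h|\log h|$ for the control in both dimensions. Brenner, Gedicke and Sung [3] reached $h|\log h|^{1/2}$, apart from the effect of corner singularities, and a Neumann counterpart is in [4]. The $L^2$ error of the state is studied in [15], and [2] is a survey.

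We know of no bound for $\|\nabla(y-y_h)\|_{L^\infty}$ other than those that follow from these global estimates. In two dimensions, passing to this norm costs a further logarithmic factor. In three dimensions it costs a power of $h$: an inverse estimate gives order $\frac12$, and even a uniform bound on the discrete controls would give only order $\frac23$ by interpolation. We show that neither loss occurs.

In §2 we recall the scheme and collect known tools. In §3 we prove that, under (1.2) and on quasi-uniform meshes,
$$\|y-y_h\|_{W^{1,\infty}}\le Ch^\beta|\log h|^{1/2}.$$
If $b\in W^{2,\infty}(\Omega)$ and $u_0\in W^{1,q}(\Omega)$ with $q>d$, we obtain
$$\|y-y_h\|_{W^{1,\infty}}+\sup_{x\in\bar\Omega,\ r\ge h}r^{1-d/2}\|u-u_h\|_{L^2(\Omega_r(x))}\le Ch|\log h|^{1/2},$$
where $\Omega_r(x)=\{z\in\Omega:|z-x|<r\}$. Under exactly the hypotheses of [8], the rate proved there for the state in $H^1$ holds in $W^{1,\infty}$, and for $d=3$ the order in the original norms rises from $\frac12-\epsilon$ to $\frac34-\epsilon$. In §4 we show that the exponent $\beta$ is optimal.

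The main tool is a weighted inequality that Mayboroda and Maz'ya [13] devised to bound the gradient of biharmonic functions in arbitrary three-dimensional domains. We apply it to the difference between the exact state and a lifting of the discrete state. Its weight behaves like $|x|^{-1}$, so the defect in the complementarity condition is multiplied by the Newtonian potentials of the two multipliers. Boundedness of such a potential is the mechanism behind the regularity results in [10, 5, 7]. We prove a version that holds up to the boundary and also for the discrete multiplier.

## 2 Finite element discretization

As in [8], let $\mathcal T_h$ be a quasi-uniform triangulation that fits $\bar\Omega$ exactly, with mesh size $h$ and nodes $x_1,\dots,x_n$. Let $X_h$ be the space of continuous linear elements and $I_h$ the nodal interpolation operator. On curved elements the shape functions may be linear polynomials, as in [8], or mapped linear functions, as in [1].

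We use the standard local interpolation and inverse estimates, the bound $|D^2v_h|\le C|\nabla v_h|$ on each element, and
$$v_h\le\max_jv_h(x_j)+Ch^2\|\nabla v_h\|_{L^\infty}\qquad(v_h\in X_h). \tag{2.1}$$
For mapped elements the last term is not needed. Otherwise (2.1) holds because a curved element lies within distance $Ch^2$ of the simplex spanned by its vertices.

We write $\|\cdot\|$ for the $L^2$ norm and
$$\ell=h|\log h|^{1/2},\qquad\theta=h^{\beta-1}.$$
The mesh size is always assumed sufficiently small. The positive constants $c,C$ depend only on $\Omega$, $\beta$, the data and the mesh regularity.

Let $a(v,w)=\int_\Omega(\nabla v\cdot\nabla w+vw)$, let $R_h$ be the associated Ritz projection, and let $P_h$ be the $L^2$ projection onto $X_h$. Define $\mathcal G_h\sigma\in X_h$ by $a(\mathcal G_h\sigma,v_h)=\int v_h\,d\sigma$ for all $v_h\in X_h$. For $f\in L^2(\Omega)$ we have $\mathcal G_hf=R_h\mathcal Gf$ and
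$$\|(\mathcal G-\mathcal G_h)f\|\le Ch^2\|f\|,\qquad\|(\mathcal G-\mathcal G_h)f\|_{L^\infty}\le Ch^{2-d/2}\|f\|. \tag{2.2}$$
The maximum norm estimates of Schatz [16] give, for $v\in W^{1,\infty}(\Omega)$,
$$\|v-R_hv\|_{L^\infty}\le Ch|\log h|\,\|v-I_hv\|_{W^{1,\infty}},\qquad\|v-R_hv\|_{W^{1,\infty}}\le C\|v-I_hv\|_{W^{1,\infty}}. \tag{2.3}$$
In particular, $R_h$ is stable in $W^{1,\infty}$.

The discrete problem of [8] is
$$\min_{u\in L^2(\Omega)}\ \frac12\|y_h-P_hy_0\|^2+\frac\alpha2\|u-P_hu_0\|^2\quad\text{subject to }y_h=\mathcal G_hu,\ \ y_h(x_j)\le b(x_j)\ \ \forall j. \tag{2.4}$$

**Lemma 2.1.** *Problem (2.4) has a unique solution $u_h$, with state $y_h$. There is a measure $\mu_h\ge0$, supported in nodes at which $y_h=b$, such that*
$$p_h=\mathcal G_h(y_h-y_0+\mu_h),\qquad u_h=P_hu_0-\tfrac1\alpha p_h. \tag{2.5}$$
*Moreover, $\|y_h\|+\mu_h(\bar\Omega)\le C$.*

This is [8, Lemma 2.1, (2.9), (2.10)]. The bounds need only $y_0,u_0\in L^2(\Omega)$: one compares with the constant control $\min b$ and tests the equation for $p_h$ with $1$.

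Next let $G_\xi=\mathcal G\delta_\xi$ and $K_\xi=\mathcal G^2\delta_\xi$. These are the Green's functions of $A$ with $\partial_\nu v=0$ and of $A^2$ with $\partial_\nu v=\partial_\nu Av=0$. We have $a(G_\xi,v)=v(\xi)$ for Lipschitz functions $v$. Put
$$\Gamma(t)=\log(2+1/t)\quad(d=2),\qquad\Gamma(t)=1/t\quad(d=3).$$
The estimates for Green's functions of regular elliptic problems [11] give
$$|G_\xi(x)|+|D^2K_\xi(x)|\le C\,\Gamma(|x-\xi|),\qquad|D^jG_\xi(x)|\le C|x-\xi|^{2-d-j}\quad(j=1,2). \tag{2.6}$$
For a measure $\lambda\ge0$ we introduce the truncated potentials
$$U_\lambda(x,r)=\int_{\bar\Omega}\Gamma(|x-\xi|+r)\,d\lambda(\xi),\qquad M(\lambda)=\sup_{x\in\bar\Omega}U_\lambda(x,\ell).$$
Since $\Gamma$ is decreasing and $t\Gamma(t)$ is nondecreasing,
$$U_\lambda(x,r')\le U_\lambda(x,r)\le\frac{r'}{r}\,U_\lambda(x,r')\qquad(0<r\le r'). \tag{2.7}$$

## 3 Error analysis

The first four lemmas concern the continuous operator only. We write $A^2v=\sigma$ if $v=\mathcal G^2\sigma$. Equivalently, $v\in H^2_N$ and $\int_\Omega Av\,A\varphi=\int\varphi\,d\sigma$ for all $\varphi\in H_N^2$.

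We first reduce this equation locally to a perturbed biharmonic equation in $\mathbb R^3$, by reflecting at the boundary and adding a variable if $d=2$. Let $B_t=\{X\in\mathbb R^3:|X|<t\}$ and
$$[V]=|V|+|\nabla V|+|D^2V|,\qquad\langle V\rangle=|V|+|\nabla V|+|X|\,|D^2V|.$$

**Lemma 3.1.** *There are constants $R\in(0,1]$ and $C_0$, depending only on $\Omega$, with the following property. For each $x_0\in\bar\Omega$ there are a $C_0$-Lipschitz map $\Psi:B_R\to\bar\Omega$ with $\Psi(0)=x_0$ and a linear map $\sigma\mapsto\hat\sigma$ from $\mathcal M(\bar\Omega)$ to measures on $B_R$ such that, uniformly in $x_0$:*

*(a) The restriction of $\Psi$ to $\{X_3=0\}$ is bounded in $C^2$. For $f\ge0$ and $0<t\le R$,*
$$c\,t^{-d}\int_{\Omega_{ct}(x_0)}f\le t^{-3}\int_{B_t}f\circ\Psi\le C\,t^{-d}\int_{\Omega_{Ct}(x_0)}f.$$

*(b) If $\sigma=f\,dx$, then $\hat\sigma$ has a density bounded by $C|f\circ\Psi|$. If $\lambda\ge0$, then $\hat\lambda\ge0$, $\Psi(\operatorname{supp}\hat\lambda)\subset\operatorname{supp}\lambda$, and for $0<r\le R$*
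$$cU_\lambda(x_0,r)-C\lambda(\bar\Omega)\le\int_{B_{R/2}}\frac{d\hat\lambda}{|X|+r}\le\int_{B_R}\frac{d\hat\lambda}{|X|+r}\le CU_\lambda(x_0,r).$$

*(c) If $A^2v=\sigma$, then $V=v\circ\Psi\in H^2(B_R)$, $[V]\le C[v]\circ\Psi$ and $|(Av)\circ\Psi+\Delta V|\le C\langle V\rangle$. For compactly supported $\psi\in H^2(B_R)$,*
$$\Big|\int\Delta V\Delta\psi-\int\psi\,d\hat\sigma\Big|\le C\int[V]\langle\psi\rangle. \tag{3.1}$$

*Proof.* Write $X'=(X_1,X_2)$ if $d=3$ and $X'=X_1$ if $d=2$. Let $R$ be small and $s_0=\operatorname{dist}(x_0,\partial\Omega)$.

Suppose that $s_0<R$. Use normal coordinates $\Phi(X',s)=\gamma(X')-s\,\nu(\gamma(X'))$ for $|X'|<R$ and $0\le s<2R$, where $\gamma$ parametrizes the boundary and $\Phi(0,s_0)=x_0$. The metric has no mixed terms in $X'$ and $s$. After a linear change of $X'$, the matrix $D\Phi(0,s_0)$ is therefore orthogonal. The derivatives of $\Phi$ and $\Phi^{-1}$ are bounded uniformly in $x_0$. Set
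$$\Psi(X)=\Phi(X',|s_0+X_3|).$$
For $\psi$ with compact support in $B_R$ define
$$\psi^\flat(\Phi(X',s))=\psi(X_1,X_2,-s_0+s)+\psi(X_1,X_2,-s_0-s).$$
If $d=2$, the right-hand side is also integrated over $X_2$. Extend $\psi^\flat$ by zero and put $\int\psi\,d\hat\sigma=\int\psi^\flat d\sigma$.

A point $\xi$ has at most two preimages $(X',X_3)$, and each has length at least $|\xi-x_0|/C_0$. If $|\xi-x_0|<cR$, there is one of length at most $C|\xi-x_0|$. Statements (a) and (b) follow by a change of variables. For $d=2$ one also uses $\int_{-\rho}^\rho(|X_2|+t)^{-1}dX_2=2\log(1+\rho/t)$.

For (c), write $A$ in the coordinates $\Phi$ and evaluate its coefficients at $(X',|s_0+X_3|)$. Multiply the coefficient of $\partial_3$ by $\operatorname{sign}(s_0+X_3)$, and add $-\partial_2^2$ if $d=2$. This gives an operator
$$L=-\sum g^{ij}\partial_i\partial_j+\sum q_i\partial_i+1$$
that commutes with the reflection in $\{X_3=-s_0\}$. Let $m$ be the even extension of $|\det D\Phi|$. The $q_i$ are bounded, $g^{ij}$ and $m$ are Lipschitz, $g^{ij}(0)=\delta_{ij}$ and $m(0)=1$.

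Because $\partial_\nu v=0$, the even extension $V$ lies in $H^2$, and $LV=(Av)\circ\Psi$. This gives the two pointwise bounds. Moreover $\psi^\flat\in H^2_N$ and $A\psi^\flat=(L\psi)^\flat$, so that
$$\int\psi\,d\hat\sigma=\int LV\,L\psi\;m\,dX=-\int LV\,\Delta\psi+O\Big(\int[V]\langle\psi\rangle\Big).$$
Now $LV=-\Delta V+O(|X||D^2V|)+F$ with $F=\sum q_i\partial_iV+V$. The function $F$ is the even extension of an $H^1$ function, and $|\nabla F|\le C[V]$. Writing $\int F\Delta\psi=-\int\nabla F\cdot\nabla\psi$ proves (3.1).

If $s_0\ge R$, take $\Psi(X)=x_0+(X',X_3)$ and omit the reflection. ∎

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$, and let $\chi_t=\chi(\cdot/t)$. The function $-|X|/(8\pi)$ is a fundamental solution of $\Delta^2$ in $\mathbb R^3$. Hence, if $\psi_0=-\frac1{8\pi}\sum c_i|X-Y_i|$ with $|Y_i|\le t/4$ and $t\le R$, then
$$\Big|\int\Delta V\Delta(\chi_t\psi_0)-\sum c_iV(Y_i)\Big|\le C\|V\|_{L^1(B_t)}\sum_{j=0}^3t^{j-4}\sup_{B_t\setminus B_{t/2}}|D^j\psi_0|. \tag{3.2}$$
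We apply this to first and to second differences.

**Lemma 3.2.** *Let $A^2v=\sigma$ and let $v$ be differentiable at $x_0\in\Omega$. Then, for $0<t\le R$,*
$$|\nabla v(x_0)|\le C\big(|\hat\sigma|(B_t)+t^{-4}\|V\|_{L^1(B_t)}+\|v\|_{H^2}\big).$$
*In particular, $\|K_\xi\|_{W^{1,\infty}}\le C$ for all $\xi\in\bar\Omega$.*

*Proof.* For $0<|Y|\le t/4$ take $\psi_0=\frac1{8\pi}(|X|-|X-Y|)$ and $\psi=\chi_t\psi_0$. Then $|\psi|\le|Y|$, and $|D^j\psi_0|\le C|Y||X|^{-j}$ for $|X|\ge2|Y|$. Also
$$\langle\psi\rangle\le C|Y|\big(|X|^{-1}+|X-Y|^{-1}\big),$$
and the right-hand side has $L^2(B_R)$ norm at most $C|Y|$. By (3.1) and (3.2), the quotient $|V(Y)-V(0)|/|Y|$ obeys the asserted bound. Let $Y\to0$.

Functions in $H^2(\Omega)\subset W^{1,6}(\Omega)$ are differentiable almost everywhere. The last statement follows with $t=R$, since $\|K_\xi\|_{H^2}\le C\|G_\xi\|\le C$. ∎

For $0<r\le R/4$ let $Y_1,\dots,Y_4$ be the points $(\pm r,0,0)$ and $(0,\pm r,0)$, and define
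$$S_rv(x_0)=\frac14\sum_{i=1}^4v(\Psi(Y_i))-v(x_0).$$
Near the boundary this difference is tangential. For this reason no condition on $\partial_\nu b$ will be needed.

**Lemma 3.3.** *For $x_0\in\bar\Omega$, $v\in C^{1,\beta}(\bar\Omega)$ and $\lambda\ge0$,*
$$|S_rv(x_0)|\le Cr^{1+\beta}\|v\|_{C^{1,\beta}},\qquad-S_r(\mathcal G^2\lambda)(x_0)\ge c\,r^2U_\lambda(x_0,r)-Cr^2\lambda(\bar\Omega).$$

*Proof.* The first bound follows from Lemma 3.1(a) and Taylor's formula. By linearity it suffices to prove the second for $\lambda=\delta_\xi$. Put $s=|x_0-\xi|$, $V=K_\xi\circ\Psi$ and
$$\psi_0=\frac1{8\pi}\Big(\frac14\sum_i|X-Y_i|-|X|\Big),\qquad\psi=\chi_R\psi_0.$$
With $e=X/|X|$ we have
$$|X-Y_i|-e\cdot(X-Y_i)\ge\frac{r^2-(e\cdot Y_i)^2}{2(|X|+r)}.$$
Averaging over $i$ gives $\psi_0\ge r^2/(32\pi(|X|+r))$. Lemma 3.1(b) then yields
$$\int\psi\,d\hat\delta_\xi\ge c\,r^2\Gamma(s+r)-Cr^2.$$

For $|X|\ge2r$ we have $|D^j\psi_0|\le Cr^2|X|^{-1-j}$, and so $\langle\psi\rangle\le Cr^2|X|^{-2}$. On $B_{2r}$ the $L^2$ norm of $\langle\psi\rangle$ is at most $Cr^{3/2}$. By (2.6) and Lemmas 3.1 and 3.2, $\|[V]\|_{L^2(B_t)}\le Ct^{3/2}\Gamma(s+t)$. For $r\le t\le 2R$ we have $\Gamma(s+t)\le Ct^{-1/2}\Gamma(s+r)^{1/2}$. Summing over the radii $t=2^jr\le2R$, $j\ge1$, we find
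$$\int[V]\langle\psi\rangle\le Cr^2\sum_tt\,\Gamma(s+t)\le Cr^2\Gamma(s+r)^{1/2}.$$
Now (3.1) and (3.2) give
$$-S_rK_\xi(x_0)\ge r^2\big(c\,\Gamma(s+r)-C\,\Gamma(s+r)^{1/2}-C\big),$$
and Young's inequality completes the proof. ∎

The next lemma is the central step. It turns an $H^2$ bound into a Lipschitz bound of the same size.

**Lemma 3.4.** *Let $\ell\le R$ and $A^2w=\lambda_1-\lambda_2+f$, where $\lambda_1,\lambda_2\ge0$ and $f\in L^2(\Omega)$. Suppose that*
$$w\le\ell^2\text{ on }\operatorname{supp}\lambda_1,\qquad w\ge-\ell^2\text{ on }\operatorname{supp}\lambda_2,$$
$$M(\lambda_1+\lambda_2)\le1,\qquad\|w\|_{H^2}+\|f\|\le\ell.$$
*Then $\|w\|_{W^{1,\infty}}\le C\ell$, and $\|Aw\|_{L^2(\Omega_r(x_0))}\le C\ell\,r^{d/2-1}$ for all $x_0\in\bar\Omega$ and $r>0$.*

*Proof.* Put $\lambda=\lambda_1+\lambda_2$ and $Z=\{x\in\bar\Omega:|w(x)|\le\ell^2\}$. We have $\|w\|_{L^\infty}\le C\ell$. In every chart, Lemma 3.1(b) gives
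$$\hat\lambda(B_t)\le C(t+\ell). \tag{3.3}$$

*Step 1: growth away from $Z$.* We claim that
$$t^{-d}\int_{\Omega_t(\bar x)}w^2\le C\ell^2t^2\qquad(\bar x\in Z,\ t\ge\ell). \tag{3.4}$$
Use the chart at $\bar x$, and put $k=w(\bar x)$ and $V=(w-k)\circ\Psi$. Then $V(0)=0$, $\|V\|_{H^2}\le C\ell$, and
$$A^2(w-k)=\sigma:=\lambda_1-\lambda_2+f-k.$$
Let $0<r\le R/2$, let $\phi_r$ be the weight of Lemma 5.1, and set $\psi=\chi_R^2\phi_rV$. That lemma, applied to $\chi_RV$, gives
$$\frac1{2r^2}\int_{S^2}V(r\omega)^2d\omega\le\int\Delta(\chi_RV)\,\Delta(\phi_r\chi_RV)\le\int\Delta V\Delta\psi+C\ell^2.$$
The second inequality holds because the integrands differ only on $B_R\setminus B_{R/2}$, where $\phi_r$ is bounded in $C^2$ uniformly in $r$.

By (5.1),
$$\langle\psi\rangle\le C\big(|D^2V|+|X|^{-1}|\nabla V|+|X|^{-2}|V|\big).$$
Hardy's inequality gives $\||X|^{-1}\nabla V\|\le C\|V\|_{H^2}$. Since $V(0)=0$, its one-dimensional version along rays gives $\||X|^{-2}V\|\le2\||X|^{-1}\nabla V\|$. Thus $\|\langle\psi\rangle\|\le C\ell$, and the right-hand side of (3.1) is at most $C\ell^2$.

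We have $V\le2\ell^2$ on $\operatorname{supp}\hat\lambda_1$ and $-V\le2\ell^2$ on $\operatorname{supp}\hat\lambda_2$. By (5.1), Lemma 3.1(b) and (2.7),
$$\int\psi\,d\hat\sigma\le2\ell^2\int\frac{d\hat\lambda}{|X|+r}+C\ell^2\le C\ell^2\Big(1+\frac\ell r\Big).$$
Altogether, $\int_{S^2}V(r\omega)^2d\omega\le C\ell^2r(r+\ell)$. Integrate in $r$, and use Lemma 3.1(a) and $|k|\le\ell t$. This proves (3.4) for $t\le cR/2$. For larger $t$ it follows from $\|w\|_{L^\infty}\le C\ell$.

*Step 2: the gradient bound.* Now use the chart at an arbitrary point $x_0$, with $V=w\circ\Psi$. Put
$$s=\min\big\{R,\ \max\{\ell,\ \operatorname{dist}(x_0,Z)/C_0\}\big\},$$
where $\operatorname{dist}(x_0,\emptyset)=\infty$. We show that
$$\|V\|_{L^1(B_s)}\le C\ell s^4,\qquad\hat\lambda(B_{s/2})\le C\ell. \tag{3.5}$$
The first bound is clear if $s=R$. If $s<R$, some point of $Z$ lies within distance $C_0s$ of $x_0$, and (3.4) applies.

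The second bound follows from (3.3) if $s=\ell$. If $s>\ell$, the connected set $\Psi(B_s)$ does not meet $Z$. Hence either $V>\ell^2$ throughout $B_s$ or $V<-\ell^2$ throughout $B_s$. One of the measures $\hat\lambda_1,\hat\lambda_2$ therefore vanishes on $B_s$, and (3.1) with $\psi=\chi_s$ gives
$$\int\chi_s\,d\hat\lambda\le\Big|\int V\Delta^2\chi_s\Big|+C\int[V]\langle\chi_s\rangle+C\|f\|\le C\ell.$$
This proves (3.5). Lemma 3.2 with $t=s/2$ now shows that $|\nabla w|\le C\ell$ almost everywhere.

*Step 3: the local bound for $Aw$.* Keep the notation of Step 2 and let $r\le R/2$. There is a constant $k$ such that $\psi=\chi_r^4(V-k)$ satisfies
$$|V-k|\le C\ell r\ \text{ on }B_r,\qquad\int\psi\,d(\hat\lambda_1-\hat\lambda_2)\le C\ell^2r.$$
Indeed, if $r\le s/2$, take $k=V(0)$ and use the gradient bound and (3.5). If $r>s/2$, then $\ell<2r$ and $\operatorname{dist}(x_0,Z)\le2C_0r$. In that case take $k=0$ and use the gradient bound, the sign conditions and (3.3).

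On $B_r$ we have
$$|\Delta\psi-\chi_r^4\Delta V|\le C\chi_r^2\,\ell/r,\qquad\langle\psi\rangle+\langle V\rangle\le C(r|D^2V|+\ell).$$
Young's inequality and (3.1) give
$$\|\chi_r^2\Delta V\|^2\le2\int\Delta V\Delta\psi+C\ell^2r\le C\ell^2r.$$
By Lemma 3.1(c) and (a), this proves the claim for radii up to $cR/4$. For larger radii it follows from $\|w\|_{H^2}\le\ell$. ∎

We turn to the discretization error caused by a nodal measure.

**Lemma 3.5.** *Let $\lambda\ge0$ be supported in the nodes, and let $M=M(\lambda)$. Then*
$$\|(\mathcal G^2-\mathcal G_h^2)\lambda\|_{L^\infty}+\ell\,\|(\mathcal G^2-\mathcal G_h^2)\lambda\|_{W^{1,\infty}}\le C\ell^2M. \tag{3.6}$$
*Moreover, for $x_0\in\bar\Omega$ and $r\ge h$,*
$$\|(\mathcal G-\mathcal G_h)\lambda\|^2\le C\ell^2M\lambda(\bar\Omega),\qquad\|(\mathcal G-\mathcal G_h)\lambda\|_{L^2(\Omega_r(x_0))}\le C\ell M\,r^{d/2-1}. \tag{3.7}$$

*Proof.* For a node $\xi$ put
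$$E_\xi=(\mathcal G-\mathcal G_h)\delta_\xi,\qquad r_\xi(z)=|z-\xi|,\qquad\varrho_\xi=(r_\xi^2+h^2)^{1/2}.$$
The estimates for $E_\xi$ used below are proved in Lemma 5.2.

*Step 1: proof of (3.7).* Let $x,\xi$ be nodes and $t=|x-\xi|$. Then
$$\int_\Omega|E_xE_\xi|\le C\ell^2\,\Gamma(t+\ell). \tag{3.8}$$
Indeed, by (5.2) the integral is at most $Ch^{4-d}$, which suffices for $d=2$. For $d=3$ we combine this with $t\le r_x+r_\xi$, which by (5.3) and Hölder's inequality gives $t\int|E_xE_\xi|\le C\ell^2$. Integrating (3.8) twice against $\lambda$ proves the first bound in (3.7). For $d=2$ this implies the second, since $\lambda(\bar\Omega)\le CM$.

For $d=3$, the Cauchy–Schwarz inequality gives, pointwise,
$$|(\mathcal G-\mathcal G_h)\lambda|^2\le M\int(r_\xi+\ell)E_\xi^2\,d\lambda(\xi).$$
With $s=|x_0-\xi|$, it is therefore enough to show that
$$I:=\int_{\Omega_r(x_0)}(r_\xi+\ell)E_\xi^2\le\frac{C\ell^2r}{s+\ell}.$$
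There are three cases.

- If $s>2\max\{r,\ell\}$, then $I\le Cs^{-2}r^2\|r_\xi^{3/2}E_\xi\|_{L^6}^2\le C\ell^2r^2s^{-2}$.
- If $\ell\le r$ and $s\le2r$, then $I\le\|r_\xi E_\xi\|_{L^6}\|E_\xi\|_{L^{6/5}}+\ell\|E_\xi\|^2\le C\ell^2$.
- If $r<\ell$ and $s\le2\ell$, then $I\le4\ell\|E_\xi\|^2\le C\ell h\le C\ell r$.

Each case gives the required bound.

*Step 2: nodal values.* On every element $T$,
$$\|K_\xi-I_hK_\xi\|_{W^{1,\infty}(T)}\le Ch\min_T\Gamma(\varrho_\xi). \tag{3.9}$$
If $\xi\notin T$, this follows from (2.6). If $\xi\in T$, use Lemma 3.2 for $d=3$, and (2.6) with the $W^{2,4}(T)$ interpolation estimate for $d=2$.

Again let $x,\xi$ be nodes and $t=|x-\xi|$. By the symmetry of both Green's functions,
$$\big((\mathcal G^2-\mathcal G_h^2)\delta_\xi\big)(x)=\int_\Omega(E_xG_\xi+G_xE_\xi-E_xE_\xi).$$
Galerkin orthogonality, (3.9) and (5.2) give
$$\Big|\int_\Omega E_xG_\xi\Big|=|a(E_x,K_\xi-I_hK_\xi)|\le C\ell h\,\|\varrho_x^{-d/2}\Gamma(\varrho_\xi)\|.$$
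On $\Omega_{t/2}(\xi)$ we have $\varrho_x\ge c(t+h)$. On its complement we have $\varrho_\xi\ge c(\varrho_x+t)$. Integration over the two sets yields
$$\|\varrho_x^{-d/2}\Gamma(\varrho_\xi)\|^2\le C\begin{cases}|\log h|\,\Gamma(t+h)^2,&d=2,\\ \log(2+t/h)\,(t+h)^{-2},&d=3.\end{cases}$$
Both expressions are at most $C|\log h|\,\Gamma(t+\ell)^2$. This is clear for $t\ge\ell$. For $t<\ell$, use $\Gamma(h)\le C\Gamma(2\ell)$ if $d=2$, and $h^{-2}=|\log h|\,\ell^{-2}$ if $d=3$.

The term $\int G_xE_\xi$ is treated in the same way. Together with (3.8), and after integration against $\lambda$, this shows that $|(\mathcal G^2-\mathcal G_h^2)\lambda|\le C\ell^2M$ at every node.

*Step 3: the gradient.* Let $\Pi$ be the elementwise $L^2$ projection onto the shape functions, so that $\mathcal G_h=\mathcal G_h\Pi$ on $L^2(\Omega)$. With $v=\mathcal G^2\lambda$,
$$(\mathcal G^2-\mathcal G_h^2)\lambda=(v-R_hv)+R_h\int\mathcal G\,\Pi E_\xi\,d\lambda(\xi).$$
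By (2.3), (3.9) and (2.7), the first term is bounded in $W^{1,\infty}$ by $Ch\sup_xU_\lambda(x,h)\le C\ell M$. By (2.3) and (2.6), the same bound holds for the second term once we know that
$$H:=\int_\Omega|x-z|^{1-d}|\Pi E_\xi(z)|\,dz\le C\ell\,\Gamma(t+\ell)\qquad(x\in\Omega,\ t=|x-\xi|). \tag{3.10}$$

For $d=2$ we have $\|\Pi E_\xi\|\le Ch$ and $\|\Pi E_\xi\|_{L^\infty}\le C$. Splitting the integral at $|x-z|=h$ gives $H\le C\ell$.

For $d=3$, Lemma 5.2 implies
$$\|\varrho_\xi\Pi E_\xi\|_{L^6}\le Ch^{1/2},\qquad\|\varrho_\xi^{3/2}\Pi E_\xi\|_{L^6}\le C\ell.$$
Here we use an inverse estimate and (5.2) on the elements containing $\xi$, and the $L^6(T)$ stability of $\Pi$ and (5.3) on the others. For $\gamma\in\{1,\frac32\}$, the $L^{6/5}$ norm of $|x-\cdot|^{-2}\varrho_\xi^{-\gamma}$ is at most $C(t+h)^{1/2-\gamma}$. Hölder's inequality gives $H\le C\min\{1,\ell/(t+h)\}$, which proves (3.10).

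This establishes the $W^{1,\infty}$ part of (3.6). The $L^\infty$ part follows from it and Step 2, since every point is within distance $h$ of a node. ∎

We lift the discrete solution by setting
$$\tilde p=\mathcal G(y_h-y_0+\mu_h),\qquad\tilde y=\mathcal G\big(u_0-\tfrac1\alpha\tilde p\big).$$
The function $\tilde p$ also appears in the proof of [8, Lemma 3.5].

**Lemma 3.6.** *We have $M(\mu)+M(\mu_h)\le C\theta$ and*
$$\|\tilde y-y_h\|_{L^\infty}+\ell\,\|\tilde y-y_h\|_{W^{1,\infty}}\le C\ell^2\theta.$$
*Moreover, $\tilde y\le b+C\ell^2\theta$ in $\bar\Omega$, and $\tilde y\ge b-C\ell^2\theta$ on $\operatorname{supp}\mu_h$.*

*Proof.* Let $\lambda\ge0$ be a nonzero measure. If $x_0\in\operatorname{supp}\lambda$ is a point nearest to $x$, then $|x_0-\xi|\le2|x-\xi|$ for all $\xi\in\operatorname{supp}\lambda$. This classical observation gives
$$M(\lambda)\le2\sup_{x_0\in\operatorname{supp}\lambda}U_\lambda(x_0,\ell). \tag{3.11}$$

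Write $y=v-\frac1\alpha\mathcal G^2\mu$ and $\tilde y=\tilde v-\frac1\alpha\mathcal G^2\mu_h$, where
$$v=\mathcal Gu_0-\tfrac1\alpha\mathcal G^2(y-y_0),\qquad\tilde v=\mathcal Gu_0-\tfrac1\alpha\mathcal G^2(y_h-y_0).$$
Both $v$ and $\tilde v$ are bounded in $C^{1,\beta}$, by (1.2), Lemma 2.1 and the embedding $H^4\subset C^2$.

For $x_0\in\operatorname{supp}\mu$, (1.3) gives $S_\ell y(x_0)\le S_\ell b(x_0)$. Lemma 3.3 then yields $U_\mu(x_0,\ell)\le C\ell^{\beta-1}\le C\theta$. Hence $M(\mu)\le C\theta$ by (3.11).

Now put $M=M(\mu_h)$, which is finite. By (2.5),
$$\tilde y-y_h=(\tilde v-R_h\tilde v)-\tfrac1\alpha\mathcal G_h(\mathcal G-\mathcal G_h)(y_h-y_0)-\tfrac1\alpha(\mathcal G^2-\mathcal G_h^2)\mu_h.$$
By (2.3), the first term is $O(h^{1+\beta}|\log h|)$ in $L^\infty$ and $O(h^\beta)$ in $W^{1,\infty}$. By (2.2) and an inverse estimate, the second is $O(h^2)$ and $O(h)$ in these norms. Using (3.6) for the third, we obtain
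$$\|\tilde y-y_h\|_{L^\infty}+\ell\,\|\tilde y-y_h\|_{W^{1,\infty}}\le C\ell^2(\theta+M). \tag{3.12}$$
Lemma 3.2 gives $\|\tilde y\|_{W^{1,\infty}}\le C$, so $\|\nabla y_h\|_{L^\infty}\le C(\theta+M)$. Apply (2.1) to $y_h-I_hb$ and use $\|b-I_hb\|_{L^\infty}\le Ch^{1+\beta}$. With (3.12) and Lemma 2.1 this gives
$$\tilde y\le b+C\ell^2(\theta+M)\ \text{ in }\bar\Omega,\qquad\tilde y\ge b-C\ell^2(\theta+M)\ \text{ on }\operatorname{supp}\mu_h. \tag{3.13}$$

It remains to bound $M$. Let $r=\Lambda\ell\le R/4$ with $\Lambda\ge1$, and let $x_0\in\operatorname{supp}\mu_h$. By (3.13),
$$S_r\tilde y(x_0)\le S_rb(x_0)+C\ell^2(\theta+M).$$
Lemma 3.3, (2.7) and $r^{1+\beta}\le r^2\theta$ give
$$\Lambda\,U_{\mu_h}(x_0,\ell)\le\Lambda^2U_{\mu_h}(x_0,\Lambda\ell)\le C\Lambda^2\theta+CM,$$
with $C$ independent of $\Lambda$. By (3.11), $\Lambda M\le2C\Lambda^2\theta+2CM$. Fix $\Lambda=\max\{1,4C\}$, which is admissible for small $h$. Then $M\le C\theta$, and (3.12) and (3.13) give the remaining assertions. ∎

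We can now prove the main result.

**Theorem 3.7.** *Assume (1.2), and let $\mathcal T_h$ be as in §2. Let $(y,p)$ and $(y_h,p_h)$ be the optimal states and adjoint states of (1.1) and (2.4). There are $h_0,C>0$ such that, for $h\le h_0$,*
$$\|y-y_h\|_{W^{1,\infty}}+\sup_{x\in\bar\Omega,\ r\ge h}r^{1-d/2}\|p-p_h\|_{L^2(\Omega_r(x))}\le Ch^\beta|\log h|^{1/2} \tag{3.14}$$
*and*
$$\|p-p_h\|+\|y-y_h\|_{H^1}\le Ch^{(1+\beta)/2}|\log h|^{1/2}. \tag{3.15}$$

*Proof.* The function $w=y-\tilde y$ satisfies
$$\alpha Aw=\tilde p-p,\qquad\alpha A^2w=\mu_h-\mu+(y_h-y).$$
By (1.3) and Lemma 3.6,
$$w\le C\ell^2\theta\ \text{ on }\operatorname{supp}\mu_h,\qquad w\ge-C\ell^2\theta\ \text{ on }\operatorname{supp}\mu.$$
Testing the equation with $w$ and using the bounds on the total masses, we find
$$\alpha\|Aw\|^2+\|w\|^2=\int w\,d(\mu_h-\mu)+\int_\Omega(y_h-\tilde y)w\le C\ell^2\theta\,(1+\|w\|).$$
Hence
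$$\|w\|_{H^2}+\|y-y_h\|\le C\ell\theta^{1/2}. \tag{3.16}$$
Since $\theta\ge1$ and $M(\mu+\mu_h)\le C\theta$, Lemma 3.4 applies to $w/(C\theta)$ for a sufficiently large $C$. It gives
$$\|w\|_{W^{1,\infty}}\le C\ell\theta,\qquad\|p-\tilde p\|_{L^2(\Omega_r(x))}\le C\ell\theta\,r^{d/2-1}.$$

Next,
$$\tilde p-p_h=(\mathcal G-\mathcal G_h)(y_h-y_0)+(\mathcal G-\mathcal G_h)\mu_h.$$
By (2.2), (3.7) and Lemma 3.6, for $r\ge h$,
$$\|\tilde p-p_h\|\le C\ell\theta^{1/2},\qquad\|\tilde p-p_h\|_{L^2(\Omega_r(x))}\le C\ell\theta\,r^{d/2-1}.$$
Lemma 3.6 also gives $\|\tilde y-y_h\|_{W^{1,\infty}}\le C\ell\theta$. As $\ell\theta=h^\beta|\log h|^{1/2}$, the triangle inequality proves (3.14).

With (3.16) we likewise obtain $\|p-p_h\|\le C\ell\theta^{1/2}$. Finally, $y-y_h=(y-R_hy)-\frac1\alpha\mathcal G_h(p-p_h)$, so $\|y-y_h\|_{H^1}\le Ch+C\|p-p_h\|$. This proves (3.15). ∎

**Corollary 3.8.** *Let $b\in W^{2,\infty}(\Omega)$ and $y_0\in L^2(\Omega)$, and let $h$ be sufficiently small.*

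*(a) If $u_0\in W^{1,q}(\Omega)$ for some $q>d$, then*
$$\|y-y_h\|_{W^{1,\infty}}+\sup_{x\in\bar\Omega,\ r\ge h}r^{1-d/2}\|u-u_h\|_{L^2(\Omega_r(x))}\le Ch|\log h|^{1/2}.$$

*(b) If $u_0\in H^1(\Omega)$, then for every $\epsilon>0$*
$$\|y-y_h\|_{W^{1,\infty}}\le C_\epsilon h^{2-\frac d2-\epsilon},\qquad\|u-u_h\|+\|y-y_h\|_{H^1}\le C_\epsilon h^{\frac32-\frac d4-\epsilon}.$$

*Proof.* We have $u-u_h=(u_0-P_hu_0)-\frac1\alpha(p-p_h)$.

In case (a), $\mathcal Gu_0\in W^{3,q}\subset C^2$, so we may take $\beta=1$. Hölder's inequality and the $L^d$ stability of $P_h$ [9] give
$$\|u_0-P_hu_0\|_{L^2(\Omega_r(x))}\le Cr^{d/2-1}\|u_0-P_hu_0\|_{L^d}\le Cr^{d/2-1}h.$$

In case (b), $\|u_0-P_hu_0\|\le Ch$ and $\mathcal Gu_0\in H^3$. Thus (1.2) holds for every $0<\beta<2-\frac d2$. In both cases Theorem 3.7 gives the result. ∎

## 4 Examples

**Example 4.1.** The power of $h$ in the gradient estimate cannot be increased. Let $x_*\in\Omega$, let $\eta\in C_c^\infty(\Omega)$ equal $1$ near $x_*$, and put
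$$y=\eta\,|x-x_*|^{1+\beta},\qquad b=y_0=y,\qquad u=Ay,\qquad u_0=u+\tfrac1\alpha.$$
Then (1.2) holds, and (1.3) is satisfied with $p=1$ and $\mu=dx$. For small $h$, the gradient $\nabla y_h$ is constant on an element containing $x_*$, whereas $\nabla y$ varies there by at least $ch^\beta$. Therefore
$$\|\nabla(y-y_h)\|_{L^\infty}\ge ch^\beta.$$

The same $y$ is the optimal state for the data $y_0=y$, $u_0=Ay$ and $b=\max y$. These satisfy the hypotheses of [8] if $d=3$ and $\beta>\frac12$, or if $d=2$ and $\beta=1$. So the exponent $2-\frac d2$ in Corollary 3.8(b) is also optimal. The example does not decide whether the factor $|\log h|^{1/2}$ is needed in the gradient estimate, and we do not claim that (3.15) is sharp.

**Example 4.2.** The multiplier may live entirely on the boundary. Let $\Omega$ be the unit ball and
$$b=1-|x|^2,\qquad y_0=d-\tfrac12|x|^2,\qquad u_0=\tfrac1{2\alpha}|x|^2.$$
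Integration by parts shows that (1.3) holds with $u=y=0$, $p=\frac12|x|^2$, and $\mu$ the surface measure of $\partial\Omega$. Here $\partial_\nu b<0$, and $\nabla(b-y)$ vanishes nowhere on the active set. Corollary 3.8(a) still applies.

## 5 Appendix

For $r>0$ define
$$\phi_r(X)=\frac{3-|X|/r}{6r}\quad(|X|\le r),\qquad\phi_r(X)=\frac{3-r/|X|}{6|X|}\quad(|X|\ge r).$$
This function lies in $H^2_{\rm loc}(\mathbb R^3)\cap C^2(\mathbb R^3\setminus\{0\})$ and satisfies, uniformly in $r$,
$$0\le\phi_r\le\frac1{|X|+r},\qquad|D^j\phi_r|\le C|X|^{-1-j}\quad(j=1,2). \tag{5.1}$$
The weight, the following inequality and its proof are due to Mayboroda and Maz'ya [13]. We include the computation for completeness.

**Lemma 5.1.** *If $W\in H^2(\mathbb R^3)$ has compact support and $W(0)=0$, then*
$$\frac1{2r^2}\int_{S^2}W(r\omega)^2\,d\omega\le\int_{\mathbb R^3}\Delta W\,\Delta(\phi_rW).$$

*Proof.* By scaling we may take $r=1$. By Hardy's inequality, $(1-\chi_t)W\to W$ in $H^2$ as $t\to0$. Since $H^2$ is an algebra, we may thus assume $W\in C_c^\infty(\mathbb R^3\setminus\{0\})$.

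Put $t=-\log|X|$. Then $\phi_1=g(t)/|X|$, where
$$6g(t)=3-e^t\quad(t\le0),\qquad6g(t)=3e^{-t}-e^{-2t}\quad(t\ge0).$$
Expand $W/|X|$ in orthonormal spherical harmonics. A coefficient $v(t)$ belonging to the eigenvalue $\kappa=k(k+1)$ contributes
$$\int\big(v''-3v'+(2-\kappa)v\big)\big((gv)''-(gv)'-\kappa gv\big)\,dt$$
to the right-hand side. We integrate by parts and use $g''''+2g'''-g''-2g'=\delta_0$. The contribution becomes
$$\tfrac12v(0)^2+\int\Big(g\,(v'')^2+\big((1+2\kappa)g-3g'-2g''\big)(v')^2+\kappa\big((\kappa-2)g-g'-g''\big)v^2\Big)dt.$$
For $t<0$ and $t>0$ respectively, $6(g-3g'-2g'')$ equals $3+4e^t$ and $6e^{-t}+e^{-2t}$, while $-3(g'+g'')$ equals $e^t$ and $e^{-2t}$. Since $g\ge0$ and $\kappa(\kappa-2)\ge0$, the integrand is nonnegative. Summing over the harmonics proves the lemma. ∎

The last lemma uses the familiar weighted norm technique for discrete Green's functions; compare [12, 16]. The notation $E_\xi$, $r_\xi$, $\varrho_\xi$ is that of the proof of Lemma 3.5.

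**Lemma 5.2.** *Let $\xi$ be a node, and let $f\ge0$ be constant on each element. Then*
$$\|E_\xi\|\le Ch^{2-d/2},\qquad\int_\Omega(|E_\xi|+|\nabla E_\xi|)f\le C\ell\,\|\varrho_\xi^{-d/2}f\|. \tag{5.2}$$
*If $d=3$, then also*
$$\|E_\xi\|_{L^{6/5}}\le Ch^{3/2}|\log h|,\qquad\|r_\xi E_\xi\|_{L^6}\le Ch^{1/2},\qquad\|r_\xi^{3/2}E_\xi\|_{L^6}\le C\ell. \tag{5.3}$$

*Proof.* We have $\int_\Omega E_\xi\varphi=(\mathcal G\varphi-\mathcal G_h\varphi)(\xi)$. The first bound in (5.2) thus follows from (2.2). The first bound in (5.3) follows from (2.3), because $\mathcal G$ maps $L^6$ into $W^{2,6}\subset C^{1,1/2}$.

Write $\varrho=\varrho_\xi$. Let $g_h\in X_h$ interpolate $G_\xi$ at all nodes except $\xi$, and let $g_h(\xi)$ be the value of $G_\xi$ at a neighbouring node. Split $E_\xi=\eta+\zeta$, where $\eta=G_\xi-g_h$ and $\zeta\in X_h$. By (2.6),
$$|\eta|+h|\nabla\eta|\le Ch^2\varrho^{-d}$$
on the elements not containing $\xi$. On the remaining elements,
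$$|\nabla\eta|\le Cr_\xi^{1-d},\qquad|\eta|\le Ch^{2-d}\,\Gamma(r_\xi/h).$$
Consequently, for every element $T$,
$$\|\eta\|_{W^{1,1}(T)}\le Ch\int_T\varrho^{-d}. \tag{5.4}$$
Also $\|\eta\|\le Ch^{2-d/2}$. For $d=3$ we have in addition $\|\eta\|_{L^{6/5}}\le Ch^{3/2}$ and $\|r_\xi^\gamma\eta\|_{L^6}\le Ch^{\gamma-1/2}$ for $\gamma\in\{1,\frac32\}$. In particular, $\zeta$ obeys the $L^2$ and $L^{6/5}$ bounds already proved for $E_\xi$.

Galerkin orthogonality, (5.4) and inverse estimates give
$$|a(\zeta,v_h)|=|a(\eta,v_h)|\le Ch\int_\Omega\varrho^{-d}(|v_h|+|\nabla v_h|)\qquad(v_h\in X_h).$$
For $\gamma\in\{1,\frac d2\}$ put
$$N_\gamma^2=\int_\Omega\varrho^{2\gamma}(\zeta^2+|\nabla\zeta|^2),\qquad Q_\gamma=\|\varrho^{\gamma-1}\zeta\|,\qquad v=\varrho^{2\gamma}\zeta.$$
Then $N_\gamma^2\le a(\zeta,v)+CN_\gamma Q_\gamma$. The weight $\varrho\ge h$ is comparable to a constant on each element, so
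$$\|v-I_hv\|_{H^1(T)}\le Ch\|v\|_{H^2(T)}\le C\|\varrho^{2\gamma-1}\zeta\|_{L^2(T)}.$$
Taking $v_h=I_hv$, we obtain
$$N_\gamma^2\le CN_\gamma Q_\gamma+Ch\|\varrho^{\gamma-d}\|(N_\gamma+Q_\gamma).$$
Young's and Sobolev's inequalities then give
$$N_\gamma+\|\varrho^\gamma\zeta\|_{L^6}\le C\big(Q_\gamma+h\|\varrho^{\gamma-d}\|\big). \tag{5.5}$$

Note that $h\|\varrho^{-d/2}\|\le C\ell$. For $d=2$ we have $Q_1\le Ch$, and hence $N_1\le C\ell$. For $d=3$, (5.5) with $\gamma=1$ gives $\|\varrho\zeta\|_{L^6}\le Ch^{1/2}$. Therefore
$$Q_{3/2}^2\le\|\varrho\zeta\|_{L^6}\|\zeta\|_{L^{6/5}}\le C\ell^2,$$
and (5.5) with $\gamma=\frac32$ gives $N_{3/2}+\|\varrho^{3/2}\zeta\|_{L^6}\le C\ell$. This proves (5.3).

In both dimensions $N_{d/2}\le C\ell$. The second bound in (5.2) follows from this, (5.4) and the Cauchy–Schwarz inequality. ∎

## References

[1] Bernardi, C.: *Optimal finite-element interpolation on curved domains*, SIAM J. Numer. Anal. **26**, 1212–1240 (1989).

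[2] Brenner, S.C.: *Finite element methods for elliptic distributed optimal control problems with pointwise state constraints*, arXiv:2008.08141 (2020).

[3] Brenner, S.C., Gedicke, J., Sung, L.-Y.: *$P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints*, IMA J. Numer. Anal. **40**, 1–28 (2020).

[4] Brenner, S.C., Oh, M., Sung, L.-Y.: *$P_1$ finite element methods for an elliptic state-constrained distributed optimal control problem with Neumann boundary conditions*, Results Appl. Math. **8**, 100090 (2020).

[5] Caffarelli, L.A., Friedman, A.: *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa (4) **6**, 151–184 (1979).

[6] Casas, E.: *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim. **24**, 1309–1318 (1986).

[7] Casas, E., Mateos, M., Vexler, B.: *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014).

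[8] Deckelnick, K., Hinze, M.: *Convergence of a finite element approximation to a state constrained elliptic control problem*, Preprint MATH-NM-01-2006, TU Dresden (2006); SIAM J. Numer. Anal. **45**, 1937–1953 (2007). Statements are cited from the preprint.

[9] Douglas, J., Dupont, T., Wahlbin, L.: *The stability in $L^q$ of the $L^2$-projection into finite element function spaces*, Numer. Math. **23**, 193–197 (1975).

[10] Frehse, J.: *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. **9**, 91–103 (1973).

[11] Krasovskii, Yu.P.: *Isolation of singularities of the Green's function*, Math. USSR Izv. **1**, 935–966 (1967).

[12] Leykekhman, D., Vexler, B.: *Finite element pointwise results on convex polyhedral domains*, SIAM J. Numer. Anal. **54**, 561–587 (2016).

[13] Mayboroda, S., Maz'ya, V.: *Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation*, Invent. Math. **175**, 287–334 (2009).

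[14] Meyer, C.: *Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints*, Control Cybernet. **37**, 51–83 (2008).

[15] Neitzel, I., Wollner, W.: *A priori $L^2$-discretization error estimates for the state in elliptic optimization problems with pointwise inequality state constraints*, Numer. Math. **138**, 273–299 (2018).

[16] Schatz, A.H.: *Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids. I: Global estimates*, Math. Comp. **67**, 877–899 (1998).
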